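# A single-multiplier reduction for min-sum controllable risk problems on spanning trees and matroid bases

Claude

*Autonomous unpublished manuscript*

**Abstract**

A spanning tree of a graph with $n$ nodes and $m$ edges, or a base of a matroid with $m$ elements, has to be selected, and a limited resource has to be shared among its elements so that their total risk is minimum. The risk functions are concave, nonincreasing, have the same value range, and can be evaluated in constant time. Gurevsky, Kopelevich, Kovalev, and Kovalyov reduced the spanning tree case to $m(n-1)$ auxiliary problems and solved it in $O(mn(m\alpha(m,n)+n\log n))$ time. It is shown that, for every matroid, the optimal value is given by a formula involving one Lagrange multiplier and one minimum weight base. Among families of sets of equal cardinality, the validity of this formula characterizes matroids. The spanning tree case is then solved in optimal deterministic $O(m)$ time for integer data on a word RAM, and in expected $O(m)$ time for real data. The matroid case is solved with $O(m\log m)$ operations and independence tests. Faster algorithms for the reverse and bicriteria spanning tree problems follow.

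**KEYWORDS**

bicriteria optimization, controllable data, Lagrangian relaxation, matroid, prune and search, risk, spanning tree

## 1 | INTRODUCTION

A network designer with a fixed budget has to decide which links to build and how much to spend on making each of them reliable. We show that, in a known model of this situation, making both decisions optimally is no harder than finding a minimum spanning tree.

Let $E$ be a set of $m$ elements and let $\mathcal S(E)$ be a family of its nonempty subsets, called *structures*. An element $e$ has integer bounds $0\le c_e<d_e$ on its resource amount $x_e$, and a *risk function* $f_e$ defined on $[c_e,d_e]$. An integer budget $B$ is given. We write $x(S)=\sum_{e\in S}x_e$, and likewise for other vectors. Put $W=\max_{e\in E}\{d_e-c_e+1\}$ and $d_{\max}=\max_{e\in E}d_e$.

**Assumption 1.** There are numbers $k_1>k_2$ such that every $f_e$ is concave and nonincreasing, with $f_e(c_e)=k_1$ and $f_e(d_e)=k_2$.

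**Problem MIN-RISK.**

$$\min_{(S,x)}\sum_{e\in S}f_e(x_e),\quad\text{subject to}\quad x(S)\le B,\quad S\in\mathcal S(E),\quad x_e\in\{c_e,\dots,d_e\},\ e\in S.$$

Assumption 1 is in force throughout. In the problem MIN-RISK-SPAN, the structures are the spanning trees of a connected graph $G$ with $n$ nodes. In MIN-RISK-BASE, they are the bases of a matroid $M$ given by an independence oracle; see Oxley [17] for the terminology. In MIN-RISK-SET, the only structure is $E$. This is the case of MIN-RISK-SPAN in which $G$ is a tree.

**Comment 1.** Unless stated otherwise, running times are deterministic and refer to a word RAM whose words hold integers of magnitude $O(md_{\max}+B)$. Evaluating a risk function, an arithmetic operation or comparison on risk values, and an independence test each count as one operation.

Chen et al. [4] introduced the spanning tree problem for the linear functions $f_e(x_e)=(d_e-x_e)/(d_e-c_e)$ and solved it in $O(m^2\log m\log n(m+n\log n))$ time. Álvarez-Miranda et al. [1] considered the *reverse* problem, in which the resource is minimized under a bound on the risk. Gurevsky et al. [11] formulated Assumption 1 and improved both results. Their Theorem 2 reduces MIN-RISK to auxiliary problems, each of which prescribes one exceptional element and the numbers of the other elements at their lower and upper bounds. For spanning trees there are $m(n-1)$ such problems, and the total time is $O(mn(m\alpha(m,n)+n\log n))$, where $\alpha$ is the inverse Ackermann function. It drops to $O(mn^2)$ if the lower bounds are distinct and the upper bounds are distinct. We know of no better published bounds. Faster algorithms and an extension to matroid bases are both proposed in [11] as directions for research.

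We prove that, on matroids, the whole series of auxiliary problems can be replaced by one minimum weight base problem with the weights $\min\{c_e+\lambda,d_e\}$. The main point is that the same multiplier $\lambda$ works for every choice of the exceptional element. This leads to an $O(m)$ time algorithm for MIN-RISK-SPAN and an $O(m\log m)$ time algorithm for MIN-RISK-BASE. The path problem, also studied in [11], is not covered by our results.

Several ingredients come from earlier work. The restriction to one exceptional element is from [4, 11], and the use of red and white copies of the elements is from [11]. Weighted matroids with two colors were studied by Gabow and Tarjan [8] and Gusfield [12], and the Lagrangian relaxation of a budget on spanning trees by Ravi and Goemans [18]. Our search for the multiplier combines Borůvka's contraction step with the prune-and-search method of Megiddo [16]. It is in the spirit of the parametric algorithms of Fernández-Baca and Slutzki [5] for planar graphs. For the reverse problem we use a search result of Gao et al. [9].

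Section 2 contains the reduction and shows that it is specific to matroids. Section 3 turns it into algorithms. Sections 4 and 5 deal with the reverse and bicriteria problems. Section 6 compares the running times and lists open questions.

## 2 | REDUCTION TO A SINGLE EASIER PROBLEM

Assume that all the structures have the same cardinality $r\ge1$, and discard the elements that belong to no structure. Replacing $f_e$ by $(f_e-k_2)/(k_1-k_2)$ preserves the optimal solutions, so we take $k_1=1$ and $k_2=0$. Let $\Phi(B)$ be the optimal value, with $\Phi(B)=\infty$ if there is no feasible solution. Put

$$B_{\min}=\min_{S\in\mathcal S(E)}c(S),\qquad B_{\max}=\min_{S\in\mathcal S(E)}d(S).$$

The problem is infeasible if $B<B_{\min}$. If $B\ge B_{\max}$, a structure minimizing $d(S)$ gives zero risk. Assume therefore that $B_{\min}\le B<B_{\max}$.

**Lemma 1** ([11, Theorem 1]). *Some optimal solution has at most one variable strictly between its bounds.*

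*Proof.* For a fixed $S$, the concave objective attains its minimum over the polytope $\{x\mid x(S)\le B,\ c_e\le x_e\le d_e,\ e\in S\}$ at a vertex. A vertex has at least $r-1$ coordinates at their bounds, and it is integral. ∎

A solution is *extreme* if all its variables are at their bounds. An element is *red* if $x_e=c_e$ and *white* if $x_e=d_e$. For an extreme solution $T$, let $a(T)$ be the resource it uses and let $\rho(T)$ be its number of red elements, which is also its risk. For a real $\lambda$, define

$$w_e^\lambda=\min\{c_e+\lambda,d_e\},\qquad L(\lambda)=\min_{T}\{a(T)+\lambda\rho(T)\}=\min_{S\in\mathcal S(E)}w^\lambda(S).$$

An extreme solution attaining this minimum is *$\lambda$-optimal*. Its structure minimizes $w^\lambda$, its red elements satisfy $w^\lambda_e=c_e+\lambda$, and its white elements satisfy $w_e^\lambda=d_e$.

Let $\rho^-(\lambda)$ and $\rho^+(\lambda)$ be the smallest and largest values of $\rho$ on $\lambda$-optimal solutions. The function $L$ is concave and piecewise linear, with right slope $\rho^-(\lambda)$ and left slope $\rho^+(\lambda)$. It equals $B_{\min}+r\lambda$ for $\lambda\le\min_e(d_e-c_e)$, and it equals $B_{\max}$ for $\lambda\ge\max_e(d_e-c_e)$. Hence all its breakpoints lie in $(0,W)$.

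From left to right, the slopes of the linear pieces of $L$ decrease from $r$ to $0$. Thus, for every $q\in\{0,\dots,r-1\}$, there is a unique breakpoint $\lambda_q$ with

$$\rho^-(\lambda_q)\le q<\rho^+(\lambda_q).\tag{1}$$

Since the breakpoints are positive, the intercepts of the pieces strictly increase from $B_{\min}$ to $B_{\max}$. Thus, there is also a unique breakpoint $\lambda$ with

$$L(\lambda)-\lambda\rho^+(\lambda)\le B<L(\lambda)-\lambda\rho^-(\lambda).\tag{2}$$

Indeed, the outer expressions are the intercepts of the pieces to the left and to the right of $\lambda$. We call this $\lambda$ *critical* for $B$.

**Comment 2.** A number $\mu>0$ can be compared with either breakpoint once $L(\mu)$ and $\rho^\pm(\mu)$ are known. It is smaller than $\lambda_q$ if $\rho^-(\mu)>q$, and larger if $\rho^+(\mu)\le q$. It is smaller than the critical value if $L(\mu)-\mu\rho^-(\mu)\le B$, and larger if $L(\mu)-\mu\rho^+(\mu)>B$. In the remaining cases there is equality.

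Let $\lambda$ be critical and write $w=w^\lambda$. Define an integer $q$ and a number $\delta$ by

$$L(\lambda)-B=q\lambda+\delta,\qquad 0<\delta\le\lambda.\tag{3}$$

Given (3), condition (2) is equivalent to $\rho^-(\lambda)\le q<\rho^+(\lambda)$, that is, to $\lambda=\lambda_q$. For $e\in E$, define

$$b_e=L(\lambda)-\min\{w(S\setminus\{e\})\mid S\in\mathcal S(E),\ e\in S\}.\tag{4}$$

Since $w(S)\ge L(\lambda)$ for every structure $S$, we have

$$b_e\le w_e=\min\{c_e+\lambda,d_e\},\tag{5}$$

with equality if $e$ belongs to a structure minimizing $w$. Call $e$ *admissible* if $b_e-\delta\ge c_e$.

We use two standard properties of the greedy algorithm on a weighted matroid $N$.

**(G1)** Let $N_t$ be obtained by deleting the elements of weight greater than $t$ and contracting those of weight less than $t$. A set is a minimum weight base if and only if, for every $t$, its elements of weight $t$ form a base of $N_t$. The greedy algorithm acts on each $N_t$ separately.

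**(G2)** Let $S$ be a minimum weight base and let $e$ be an element that is not a loop. Put $g=e$ if $e\in S$. Otherwise, let $g$ be a heaviest element other than $e$ in the circuit of $S\cup\{e\}$. Then $S\setminus\{g\}$ is a minimum weight base of the contraction $N/e$.

By (G2), for a matroid we have $b_e=w_g$. Hence one minimum weight base determines all the numbers $b_e$.

The next lemma is folklore; see [8] for two-colored matroids and Hochbaum [13] for a linear time construction in unweighted graphs.

**Lemma 2.** *Let the elements of a weighted matroid $N$ be colored red and white. Let $i^-$ and $i^+$ be the smallest and largest numbers of red elements in its minimum weight bases. For every integer $i\in[i^-,i^+]$, a minimum weight base with exactly $i$ red elements exists, and it can be found by three minimum weight base computations.*

*Proof.* Run the greedy algorithm, giving priority to white elements among those of equal weight. By (G1), the set $R$ of selected red elements has cardinality $i^-$.

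Run it again with the priorities: $R$, other red elements, white elements. The resulting base contains $R$ and has $i^+$ red elements. Choose a set $X\supseteq R$ consisting of $i$ of them.

Run it a third time with the priorities: $X$, white elements, other red elements. In each $N_t$, the elements of $X$ are independent, so they are all selected. Together with the white elements they span $N_t$, because $X\supseteq R$. Hence no other red element is selected. ∎

Any minimum weight base algorithm can be used in this proof. The priorities are imposed by lexicographic comparisons or, for integer weights, by tripling the weights and adding $0$, $1$, or $2$.

**Theorem 1.** *Let $\mathcal S(E)$ be the family of bases of a matroid $M$, and let $B_{\min}\le B<B_{\max}$. Then admissible elements exist, and*

$$\Phi(B)=q+\min\{f_e(b_e-\delta)\mid e\in E,\ b_e-\delta\ge c_e\}.\tag{6}$$

*If $e$ attains this minimum, then some optimal solution contains $e$ with $x_e=b_e-\delta$, and its other elements are $q$ red and $r-1-q$ white ones.*

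*Proof.* The *doubled matroid* of $M$ is obtained by replacing each element $g$ by two parallel copies: a red copy with resource $c_g$ and $\lambda$-weight $c_g+\lambda$, and a white copy with resource and $\lambda$-weight $d_g$. Its bases are the extreme solutions, and its bases of minimum $\lambda$-weight are the $\lambda$-optimal ones. By (1) and Lemma 2, there are $\lambda$-optimal solutions with $q$ and with $q+1$ red elements. Their resources differ by $\lambda$. Therefore $\lambda$ is an integer, and so are $\delta$ and all the $b_e$.

Since $\rho^+(\lambda)\ge1$, some $\lambda$-optimal solution has a red element $e$. For this element $b_e=w_e=c_e+\lambda$, so it is admissible. By (5), every admissible element satisfies $c_e\le b_e-\delta<d_e$. Thus the right-hand side of (6) is well defined and does not exceed $q+1$.

We first show that it is a lower bound on $\Phi(B)$. By Lemma 1, there are an optimal solution $(S,x)$ and an element $e\in S$ such that every element of $S\setminus\{e\}$ is red or white. Let $i$ of them be red. Then

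$$x(S\setminus\{e\})+\lambda i\ \ge\ w(S\setminus\{e\})\ \ge\ L(\lambda)-b_e.$$

Together with (3), this gives

$$c_e\le x_e\le B-x(S\setminus\{e\})\le b_e-\delta+\lambda(i-q).\tag{7}$$

If $i<q$, then (5) shows that the last expression is at most $c_e-\delta$, which is impossible. If $i=q$, then $e$ is admissible by (7), and the risk is $q+f_e(x_e)\ge q+f_e(b_e-\delta)$. If $i>q$, then the risk is at least $q+1$. This proves the lower bound.

Now let $e$ be any admissible element, and let $N$ be the doubled matroid of $M/e$. By (4), the minimum $\lambda$-weight of a base of $N$ is $L(\lambda)-b_e$. Take $\lambda$-optimal solutions $T^-$ and $T^+$ with $\rho^-(\lambda)$ and $\rho^+(\lambda)$ red elements, respectively. Apply (G2) to their underlying bases of $M$. It shows that each of $T^-$ and $T^+$ becomes a minimum $\lambda$-weight base of $N$ after the removal of just one element.

The first of the resulting bases has at most $\rho^-(\lambda)\le q$ red elements. The second has at least $\rho^+(\lambda)-1\ge q$. By Lemma 2, some minimum $\lambda$-weight base of $N$ has exactly $q$ red elements. Its resource is

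$$L(\lambda)-b_e-q\lambda=B-(b_e-\delta).$$

Adding $e$ with $x_e=b_e-\delta$ gives a feasible solution of risk $q+f_e(b_e-\delta)$. ∎

For $\mathcal S(E)=\{E\}$ we have $b_e=w_e$, and (6) recovers the solution of MIN-RISK-SET in [11, Section 3.1].

**Comment 3.** Integrality of the data served only to make the solutions integral. Theorem 1 therefore also holds for continuous variables $x_e\in[c_e,d_e]$ and real data.

The quantities in (6) are defined for every family of structures of equal cardinality. However, the formula extends to no other such family.

**Theorem 2.** *If the structures have equal cardinality and are not the bases of a matroid, then (6) fails for some integer data and linear risk functions.*

*Proof.* Gelfand et al. [10] proved that sets of equal cardinality are the bases of a matroid if and only if every edge of the convex hull of their incidence vectors joins two sets that differ by a single exchange. Hence some edge joins structures $S_1$ and $S_2$ with $p=|S_1\setminus S_2|\ge2$.

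Put $\lambda=r+1$. Take an integer linear function whose minimum is attained exactly on this edge, scale it, and add a constant to all its coefficients. We obtain integers $u_e\ge\lambda$ such that $u(S_1)=u(S_2)=U$, while $u(S)>U+r\lambda$ for every other structure $S$. Define

$$(c_e,d_e)=\begin{cases}(u_e-\lambda,\ u_e-\lambda+2r\lambda),&e\in S_1\setminus S_2,\\(u_e-1,\ u_e),&\text{otherwise},\end{cases}\qquad B=U-\lambda.$$

Then $w^\lambda=u$, $L(\lambda)=U$, $\rho^-(\lambda)=0$, and $\rho^+(\lambda)=p$. Thus $\lambda$ is critical, $q=0$, and $\delta=\lambda$. The elements of $S_1\setminus S_2$ are admissible, so the right-hand side of (6) is at most $1$.

On the other hand, $c(S_2)=U-r>B$, and $c(S)\ge u(S)-r\lambda>B$ for $S\ne S_1,S_2$. Every feasible solution therefore uses $S_1$. Since $B-c(S_1)\le r\lambda$, the total linear risk on $S_1\setminus S_2$ is at least $p-1/2>1$. ∎

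## 3 | LINEAR AND NEAR-LINEAR SPECIAL CASES

By Theorem 1 and its proof, the following procedure solves MIN-RISK on any matroid.

**Procedure Single.**

**Step 1.** Compute $B_{\min}$ and $B_{\max}$, and settle the cases $B<B_{\min}$ and $B\ge B_{\max}$.

**Step 2.** Find the critical value $\lambda$.

**Step 3.** Find a base minimizing $w^\lambda$. Compute $q$, $\delta$, and all the $b_e$. Select an element $e^*$ attaining the minimum in (6).

**Step 4.** Use Lemma 2 to find a minimum $\lambda$-weight base with $q$ red elements in the doubled matroid of $M/e^*$. Add $e^*$ with $x_{e^*}=b_{e^*}-\delta$.

Apart from Step 2 and the calculation of the $b_e$, the procedure needs a constant number of minimum weight bases, at most $m$ evaluations of risk functions, and $O(m)$ further operations.

### 3.1 | Problem MIN-RISK-SPAN

For a graph, $b_e$ is the largest weight on the path joining the ends of $e$ in a minimum spanning tree for $w^\lambda$. The algorithm of King [15] finds the heaviest edge on each of $m$ given paths of an $n$-node tree in $O(m+n)$ total time, using only comparisons on the weights. It remains to find the multiplier.

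Let $\lambda^*$ be either the critical value for a given $B$ or the value $\lambda_q$ for a given $q$. We maintain a graph $H$ with red and white edges, a set $F$ of contracted edges, and an open interval $I$ containing $\lambda^*$. Denote by $L_H(\mu)$ the minimum $\mu$-weight of a spanning tree of $H$.

**Procedure Search.**

**Step 1.** Let $H$ be $G$ with every edge replaced by its red and white copies. Number these copies. Set $F=\emptyset$ and $I=(0,\infty)$.

**Step 2.** Find a spanning tree of minimum resource among the red edges of $H$, and one among the white edges. Delete all the other edges.

**Step 3.** At each node $v$, find the incident red edge and the incident white edge of least resource, breaking ties by number. Let $t_v$ be the resource of the white edge minus that of the red edge. Find a median $t$ of the numbers $t_v$.

**Step 4.** If $t\in I$, compare $t$ with $\lambda^*$. Stop if $t=\lambda^*$. Otherwise, replace $I$ by the component of $I\setminus\{t\}$ containing $\lambda^*$.

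**Step 5.** At each node $v$, mark the red edge found in Step 3 if $t_v\ge\sup I$, and mark the white edge if $t_v\le\inf I$. Contract the marked edges, add them to $F$, delete the loops, and go to Step 2.

**Theorem 3.** *The procedure Search finds $\lambda^*$. Apart from $O(m)$ operations, it needs two minimum spanning tree computations on $G$, and further such computations on graphs with $O(n)$ edges in total.*

*Proof.* The edges of each color form a connected spanning subgraph of $H$ initially, and Steps 2 and 5 preserve this property. We claim that at all times

$$L(\mu)=a(F)+\mu\rho(F)+L_H(\mu)\qquad\text{for all }\mu\in I,\tag{8}$$

where $a(F)$ is the total resource of $F$ and $\rho(F)$ is its number of red edges.

This holds after Step 1. An edge deleted in Step 2 is, for every $\mu$, a heaviest edge of the cycle it closes with the retained tree of its own color. Its deletion does not change $L_H$.

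Consider Step 5 and fix $\mu\in I$. Order the edges by $\mu$-weight and then by number. If $t_v\ge\sup I$, then $\mu<t_v$, and the marked red edge is the first edge at $v$ in this order. If $t_v\le\inf I$, the same holds for the marked white edge. Hence all the marked edges belong to the greedy spanning tree for this order. They form a forest, and their contraction preserves (8).

The graph $H$ always has at least two nodes. Otherwise, (8) would make $L$ linear on an open interval containing the breakpoint $\lambda^*$. Thus Step 3 is well defined.

In Step 4, equality (8) holds in a neighborhood of $t$. Two minimum $t$-weight spanning trees of $H$, one with priority to red edges and one with priority to white edges, give $L_H(t)$ and both slopes of $L_H$ at $t$. Hence they give $L(t)$ and $\rho^\pm(t)$, and Comment 2 provides the comparison.

Suppose that an iteration starts with $\nu$ nodes and reaches Step 5. At that moment $t\notin I$. Since $t$ is a median, at least $\nu/2$ nodes satisfy $t_v\notin I$, and each of them marks an edge. An edge is marked by at most two nodes, so the marked forest has at least $\nu/4$ edges. At most $3\nu/4$ nodes remain. As $H$ never shrinks to one node, the procedure eventually stops in Step 4. The numbers of nodes in all the iterations sum to at most $4n$.

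After Step 2, the graph has $2(\nu-1)$ edges. This bounds the sizes of the two spanning tree problems in Step 4 and of the two in the next execution of Step 2. With linear time median selection [2], the remaining work is linear in the size of the current graph. Summation over the iterations completes the proof. ∎

Minimum spanning trees can be found in $O(m)$ time for integer weights on a word RAM (Fredman and Willard [7]). Using only comparisons on the weights, they can be found in expected $O(m)$ time (Karger et al. [14]) or in deterministic $O(m\alpha(m,n))$ time (Chazelle [3]). In the last case, the small graphs of Theorem 3 take $O(n\alpha(n,n))$ time in total. This is $O(m\alpha(m,n))$, because $\alpha(n,n)\le\alpha(m,n)+O(m/n)$.

**Corollary 1.** *The problem MIN-RISK-SPAN can be solved in $O(m)$ time on a word RAM, with at most one evaluation of each risk function. For real data, continuous variables, and unit-cost arithmetic, it can be solved in expected $O(m)$ time and in deterministic $O(m\alpha(m,n))$ time.*

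**Comment 4.** Conversely, the minimum spanning tree problem reduces to MIN-RISK-SPAN in linear time. Given integer weights $u_e\ge0$, put $c_e=u_e$, $d_e=u_e+1$, and $B=d(E)+1$. Attach a pendant edge with bounds $0$ and $B+1$, and use linear risks. A red original edge causes a risk of at least $1$. A white spanning tree $S$ of the original graph, with the rest of the budget spent on the pendant edge, has risk $(d(S)+1)/(B+1)<1$. Hence an optimal solution minimizes $u(S)$.

### 3.2 | Problem MIN-RISK-BASE

Sort the elements and find greedy bases $S_c$ and $S_d$ for the weights $c$ and $d$. A red copy outside $S_c$ is spanned by red copies from $S_c$ that are no heavier, and the same holds for white copies and $S_d$. Therefore $L$ does not change if we keep only the red copies of $S_c$ and the white copies of $S_d$.

The order of these $2r$ copies by $\mu$-weight changes only at the values $\mu=d_g-c_e$, where $g\in S_d$ and $e\in S_c$. Every breakpoint of $L$ is one of these values. They form an $r\times r$ matrix with sorted rows and columns. The algorithm of Frederickson and Johnson [6] selects an entry of any given rank from such a matrix in $O(r)$ time, without constructing the matrix.

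A nonpositive entry is smaller than $\lambda^*$. A positive entry is compared with $\lambda^*$ by merging the two sorted lists, running the greedy algorithm twice, and applying Comment 2. This takes $O(r)$ time. Bisection on the rank therefore finds $\lambda^*$ in $O(r\log(r+1))$ time.

Let $s_1,\dots,s_r$ be a base minimizing $w$, listed in nondecreasing order of weight. For its elements, $b_e=w_e$. For any other element $e$, property (G2) gives $b_e=w_{s_j}$, where $j$ is the least index such that $\{s_1,\dots,s_j,e\}$ is dependent. Bisection finds $j$ with $O(\log(r+1))$ tests.

**Corollary 2.** *The problem MIN-RISK-BASE can be solved with $O(m\log m)$ operations and independence tests.*

## 4 | REVERSE PROBLEMS

Here the budget is replaced by a real upper bound $C$ on the total risk.

**Problem REV-MIN-RISK.**

$$\min_{(S,x)}x(S),\quad\text{subject to}\quad\sum_{e\in S}f_e(x_e)\le C,\quad S\in\mathcal S(E),\quad x_e\in\{c_e,\dots,d_e\},\ e\in S.$$

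Let the structures be the bases of a matroid. Normalize the risks as in Section 2, and replace $C$ by $(C-rk_2)/(k_1-k_2)$. If $C<0$, the problem is infeasible. If $C\ge r$, a red base of resource $B_{\min}$ is optimal.

Assume $0\le C<r$. Put $q=\lfloor C\rfloor$, $\lambda=\lambda_q$, and $B_q=L(\lambda_q)-q\lambda_q$, and define $b_e$ by (4). As in the proof of Theorem 1, these numbers are integers. Let $\delta_e$ be the largest $\delta\in\{1,\dots,\lambda\}$ such that

$$b_e-\delta\ge c_e\quad\text{and}\quad f_e(b_e-\delta)\le C-q,\tag{9}$$

with $\delta_e=0$ if there is none. Since $f_e$ is nonincreasing, a value $\delta\in\{1,\dots,\lambda\}$ satisfies (9) exactly when $\delta\le\delta_e$.

**Theorem 4.** *On a matroid, and for $0\le C<r$, the optimal value of REV-MIN-RISK is $B^*=B_q-\max_{e\in E}\delta_e$. Every optimal solution of MIN-RISK with budget $B^*$ is optimal for REV-MIN-RISK.*

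*Proof.* It suffices to show that $B^*$ is the least integer $B$ with $\Phi(B)\le C$. Lemma 2 gives a $\lambda$-optimal solution with $q$ red elements. Its resource is $B_q$, so $\Phi(B_q)\le q\le C$.

Let $\delta\in\{1,\dots,\lambda\}$. By (1)–(3), $\lambda$ is critical for the budget $B_q-\delta$, with the parameters $q$ and $\delta$. By Theorem 1, $\Phi(B_q-\delta)\le C$ if and only if $\delta\le\max_e\delta_e$.

For $\delta=\lambda$, inequality (5) shows that every admissible element has $b_e-\delta=c_e$. Hence $\Phi(B_q-\lambda)=q+1>C$. Smaller budgets also fail, because $\Phi$ is nonincreasing. ∎

Finding every $\delta_e$ by bisection would take $O(m\log W)$ time, but only the maximum is needed. The bound in the next lemma is due to Gao et al. [9]. We include a proof to account for the running time as well as the number of queries.

**Lemma 3.** *The maximum of $m$ unknown integers $\delta_e\in\{0,\dots,W-1\}$ can be found in $O(m+\log W)$ time if each query "is $\delta_e\ge t$?" takes constant time.*

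*Proof.* Let $z$ be the maximum. Keep a list $A$ of indices that includes a maximizer, and an integer interval $J_0\ni z$ whose size is a power of two. Initially $A=E$ and $|J_0|=2^{\lceil\log_2W\rceil}$.

A *pass* uses an initially empty stack $(e_1,J_1),\dots,(e_k,J_k)$, where $k$ is its current height. Each $J_i$ is a half of $J_{i-1}$, and a one-point interval counts as its own half. We maintain $\delta_{e_i}\le\max J_i$ and $z\ge\min J_i$. To *screen* an index $e$ means to pop the stack while $\delta_e>\max J_k$. This stops at the latest when $k=0$. A popped index has a value smaller than $\delta_e$, so it is not a maximizer.

The pass has two stages. First, each $e\in A$ in turn is screened and then pushed. Its interval is the upper half of $J_k$ if $\delta_e$ lies in that half, and the lower half otherwise. Both inequalities are preserved. Second, the indices still on the stack are screened from the bottom up, with no pushes.

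The value $\max J_k$ does not decrease during the second stage. At its end, every surviving index therefore has a value at most $\max J_k$. A maximizer survives, so $k\ge1$ and $z\in J_k$. The pass takes $O(|A|)$ time.

If $|J_k|=1$, we have found $z$. Otherwise $|J_k|=|J_0|/2^k$, and we start a new pass with $J_k$ and the $k$ surviving indices. Thus the lists of all the passes after the first have total length at most $\lceil\log_2W\rceil$. ∎

The values $\lambda_q$ and $b_e$ are found as in Section 3. The queries are answered by (9), and one call of the procedure Single then produces a solution.

**Corollary 3.** *In the model of Comment 1, the problems REV-MIN-RISK-SPAN and REV-MIN-RISK-SET can be solved in $O(m+\log W)$ time, and REV-MIN-RISK-BASE in $O(m\log m+\log W)$ time.*

## 5 | BICRITERIA PROBLEMS

The problem BI-MIN-RISK-SPAN asks for the Pareto front of the total risk and the total resource, together with a solution for each of its points. For integer variables, the front consists of the points $(\Phi(B),B)$ such that $B$ is an integer in $[B_{\min},B_{\max}]$ and $\Phi(B)<\Phi(B-1)$. Since $B_{\max}-B_{\min}\le(n-1)(W-1)$, we can apply Corollary 1 to each of these budgets.

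**Corollary 4.** *In the model of Comment 1, the problem BI-MIN-RISK-SPAN can be solved in $O(mnW)$ time.*

The bicriteria procedures of [11] do not apply to continuous variables. For linear risks, Theorem 1 describes the entire continuous front in a time that does not depend on $W$.

**Theorem 5.** *For spanning trees, integer bounds, continuous variables, and $f_e(x_e)=(d_e-x_e)/(d_e-c_e)$, the Pareto front is a union of at most $m(n-1)$ line segments. In the model of Comment 1, these segments can be found in $O(mn+m\log m)$ time.*

*Proof.* By (1)–(3), the intervals $[B_q-\lambda_q,B_q)$, $q=0,\dots,n-2$, partition $[B_{\min},B_{\max})$. Fix $q$ and compute the $b_e$ for $\lambda_q$. Theorem 1 and Comment 3 give

$$\Phi(B_q-\delta)=q+\min_{e\in E}\frac{d_e-b_e+\delta}{d_e-c_e},\qquad 0<\delta\le\lambda_q.\tag{10}$$

The inadmissible elements can be included here, because their fractions exceed $1$.

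On this interval of budgets, $\Phi$ is strictly decreasing and takes values in $(q,q+1]$. It tends to $q$ as $\delta\to0$, since a $\lambda_q$-optimal solution with at most $q$ red elements has a white element, for which $b_e=d_e$. As $\Phi$ is nonincreasing and $\Phi(B_{\max})=0$, it is strictly decreasing on $[B_{\min},B_{\max}]$. Hence the points $(\Phi(B),B)$ for these budgets form the front.

For each $q$, the values $\lambda_q$, $B_q$, and $b_e$ are found in $O(m)$ time by Section 3.1. Formula (10) is a lower envelope of $m$ lines, so it has at most $m$ pieces. The slopes $1/(d_e-c_e)$ do not depend on $q$. Once they are sorted, each envelope is constructed by the usual linear time scan. ∎

## 6 | CONCLUSIONS AND SUGGESTIONS FOR FUTURE RESEARCH

Under Assumption 1, the problem MIN-RISK on a matroid is solved by one multiplier and formula (6). For spanning trees, the resulting algorithm is linear in the size of the input and is therefore asymptotically optimal. Table 1 collects the running times.

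**TABLE 1** Running times under Assumption 1 in the model of Comment 1, where $Q=m\alpha(m,n)+n\log n$

| Problem | This article | Gurevsky et al. [11] |
|---|---|---|
| MIN-RISK-SPAN | $O(m)$ | $O(mnQ)$ |
| REV-MIN-RISK-SPAN | $O(m+\log W)$ | $O(mn(Q+\log W))$ |
| BI-MIN-RISK-SPAN | $O(mnW)$ | $O(mn(Q+\min\{nd_{\max},W\log(mnW)\}))$ |
| REV-MIN-RISK-SET | $O(m+\log W)$ | $O(m+\sum_{e\in E}\log(d_e-c_e))$ |
| MIN-RISK-BASE | $O(m\log m)$ | – |
| REV-MIN-RISK-BASE | $O(m\log m+\log W)$ | – |

*Note:* In the last column, $Q$ can be replaced by $m+n\log n$ if the algorithm of [7] is used. It can be replaced by $n$ if the lower bounds are distinct and the upper bounds are distinct.

Theorem 2 shows that formula (6) cannot be carried over to other families of equal cardinality, so problems on paths or matchings need a different approach. It would also be interesting to know whether the integer Pareto front for general concave risks can be computed in time close to $m+nW$.

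## REFERENCES

[1] E. Álvarez-Miranda, X. Chen, J. Hu, X. Hu, and A. Candia-Véjar, *Deterministic risk control for cost-effective network connections*, Theor. Comput. Sci. **412** (2011), 257–264.

[2] M. Blum, R. W. Floyd, V. Pratt, R. L. Rivest, and R. E. Tarjan, *Time bounds for selection*, J. Comput. Syst. Sci. **7** (1973), 448–461.

[3] B. Chazelle, *A minimum spanning tree algorithm with inverse-Ackermann type complexity*, J. ACM **47** (2000), 1028–1047.

[4] X. Chen, J. Hu, and X. Hu, *A polynomial solvable minimum risk spanning tree problem with interval data*, Eur. J. Oper. Res. **198** (2009), 43–46.

[5] D. Fernández-Baca and G. Slutzki, *Linear-time algorithms for parametric minimum spanning tree problems on planar graphs*, Theor. Comput. Sci. **181** (1997), 57–74.

[6] G. N. Frederickson and D. B. Johnson, *Generalized selection and ranking: Sorted matrices*, SIAM J. Comput. **13** (1984), 14–30.

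[7] M. L. Fredman and D. E. Willard, *Trans-dichotomous algorithms for minimum spanning trees and shortest paths*, J. Comput. Syst. Sci. **48** (1994), 533–551.

[8] H. N. Gabow and R. E. Tarjan, *Efficient algorithms for a family of matroid intersection problems*, J. Algorithms **5** (1984), 80–131.

[9] F. Gao, L. J. Guibas, D. G. Kirkpatrick, W. T. Laaser, and J. Saxe, *Finding extrema with unary predicates*, Algorithmica **9** (1993), 591–600.

[10] I. M. Gelfand, R. M. Goresky, R. D. MacPherson, and V. V. Serganova, *Combinatorial geometries, convex polyhedra, and Schubert cells*, Adv. Math. **63** (1987), 301–316.

[11] E. Gurevsky, D. Kopelevich, S. Kovalev, and M. Y. Kovalyov, *Min-sum controllable risk problems with concave risk functions of the same value range*, Networks **79** (2022), 105–116.

[12] D. Gusfield, *Matroid optimization with the interleaving of two ordered sets*, Discret. Appl. Math. **8** (1984), 41–50.

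[13] D. S. Hochbaum, *Binary weights spanning trees and the $k$-red spanning tree problem in linear time*, arXiv:2401.07341, 2024.

[14] D. R. Karger, P. N. Klein, and R. E. Tarjan, *A randomized linear-time algorithm to find minimum spanning trees*, J. ACM **42** (1995), 321–328.

[15] V. King, *A simpler minimum spanning tree verification algorithm*, Algorithmica **18** (1997), 263–270.

[16] N. Megiddo, *Linear-time algorithms for linear programming in $\mathbb R^3$ and related problems*, SIAM J. Comput. **12** (1983), 759–776.

[17] J. Oxley, *Matroid theory*, 2nd ed., Oxford University Press, Oxford, UK, 2011.

[18] R. Ravi and M. X. Goemans, *The constrained minimum spanning tree problem*, Proc. SWAT 1996, Lecture Notes in Computer Science, Vol. **1097**, Springer, 1996, 66–75.
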